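\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\usepackage{enumitem}

\allowdisplaybreaks
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hh}{\mathcal H}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Risk}{R_P}
\newcommand{\eps}{\varepsilon}

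\title{Sharp margin bounds for SVM without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the exact hard-margin support vector machine, with or without an
intercept, on a dependent sample in a Hilbert space. Suppose that each example
in a set \(J\) of \emph{anchors} has law \(P\) and is independent of everything
outside its own \emph{window} of examples. If every anchor lies in at most
\(d\) windows and every example in at most \(\Delta\), we prove that with
probability \(1-\delta\) a separable sample satisfies
\[
 \Risk\le\frac Cn
 \left(
   K+K\log_+\min\left\{\frac\Delta d,\frac nK\right\}+\log\frac1\delta
 \right),
 \qquad n:=\frac{|J|}d .
\]
Here \(K\) is the squared ratio of empirical radius to empirical margin. The
order of this bound is attained. Its two extremes are the logarithm-free SVM
bound of Hanneke and Kontorovich and the tight logarithmic bound for arbitrary
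large-margin separators. It gives the minimax rate for dependency graphs of
bounded degree and for reversible Markov chains, and a logarithm-free rate for
pairwise ranking. When the task is to predict the next example, we show that
stationarity alone gives a \(1/m\) rate from \(m\) observations, with worst-case
constant \(\exp(\Theta(\gamma^{-2}))\) at margin \(\gamma\).

The risk bound comes from a deterministic count of the ways to delete
overlapping windows so that an approximately optimal separator of the remaining
examples misclassifies every chosen anchor. We obtain the count by maximizing
entropy minus a multiple of separator variance over subfamilies. Random
reweighting of the KKT coefficients connects it to the actual SVM, without
exchangeability. The forecasting bound follows from the KKT conditions and
Hilbert's inequality.
\end{abstract}

\section{Introduction and geometric outline}
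\label{sec:introduction}

Two rates are known for separators of normalized squared norm \(K\) on \(m\)
independent examples. Every such separator has risk of order at most
\((K\log(e+m/K)+\log(1/\delta))/m\), and the logarithm is
necessary~\cite{GKL20,LS25}. For the homogeneous SVM, Hanneke and
Kontorovich~\cite{HK26} removed it. We extend their theorem to dependent
samples, and find that the two rates are ends of one scale: the logarithm
measures how many independent examples a single constraint can depend on. This
section describes the argument. Precise definitions and statements are in
Section~\ref{sec:definitions}.

\subsection{Why an independent subsample is not enough}

The usual way to handle dependence is to extract a nearly independent subsample
and apply a uniform bound. The SVM of the full sample separates the subsample,
but need not be its SVM, so this method pays the logarithm.

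The loss can be real. Let \(u\) be any homogeneous separator with score at least
one on an independent sample, and append the single signed vector
\[
 z=\frac{u}{\norm u^2}.
\]
The exact SVM of the enlarged sample is \(u\). Thus one example that depends on
the whole sample can turn the SVM into the worst large-margin separator. We show
that arbitrarily many added examples, each depending on at most \(s\) of the
originals, multiply \(K\) by at most a constant times \(\log(es)\), and that
this cost can occur.

\subsection{The geometry of a deleted window}

For a dependent sample, fresh test points cannot be exchanged with training
points. We therefore find test points inside the sample. After the window of an
anchor is deleted, that anchor is independent of all that remains.

Deletion changes the SVM, however, and we need the risk of the original one.
Write its KKT representation as \(u=\sum_i\alpha_iy_ix_i\). Delete windows at
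random, and divide each surviving coefficient by its survival probability. The
new sum is an unbiased estimate of \(u\) with small relative error. Hence \(u\)
still has an \emph{approximate} KKT certificate on the surviving examples. The
set of all separators with such a certificate depends only on those examples, so
the deleted anchors can be used to test it.

This leads to a counting problem. How many sets \(B\) of \(q\) anchors can be
entirely misclassified by a separator \(u_B\) that is certified outside their
windows?

\subsection{The extremal subfamily}

Windows overlap, and a deleted example other than a chosen anchor may have any
score. We handle both difficulties by choosing a subfamily \(\Gg\) that
maximizes
\[
 \log|\Gg|+c\,\Bigl|\bigcap_{B\in\Gg}B\Bigr|-\lambda\Var_{B\in\Gg}(u_B),
 \qquad c:=\log(8ed).
\]
No split of \(\Gg\) improves this quantity. It follows that an event of
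probability \(p\) moves the mean separator by at most
\(\sqrt{\log(e/p)/\lambda}\). Misclassifying an anchor requires a move of
constant size, so each undecided anchor is chosen with probability at most
\(e^{-\Omega(\lambda)}/d\).

Once \(\lambda\) exceeds a multiple of \(\log(\Delta/d)\), every example that
can carry KKT weight is therefore rarely deleted. The certificates then force
the variance to decay exponentially in \(\lambda\), down to their approximation
error. Integrating the variance over \(\lambda\) bounds the size of the family.
The initial range of \(\lambda\) produces the term \(K\log(\Delta/d)\).

\subsection{How the parts fit together}

\begin{enumerate}
\item Section~\ref{sec:count} proves the deterministic count.
\item Section~\ref{sec:risk} derives the risk bound and its applications, and
constructs samples that attain it.
\item Section~\ref{sec:forecast} treats the prediction of the next example of a
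stationary process. There the training set moves, and its oldest and newest
constraints can steer the separator together.
\end{enumerate}

The closest work is~\cite{HK26}. From it we take the idea of counting
misclassified deletion sets, the expansion of separator variance through KKT
coefficients, and the comparison of a variance drop with binary entropy. The
independent-sample bound with an intercept was stated in~\cite{HK21}, by way of
a support-vector estimate on which neither~\cite{HK26} nor this paper relies.
Earlier analyses of dependent data use blocking~\cite{Y94}, graph
colorings~\cite{J04,RSS10}, or the stability of regularized
learners~\cite{SHS09,MR10}. They do not give a logarithm-free rate for the
hard-margin solution. The harm that added, correctly labeled examples can do is
studied in~\cite{BHQS21,LPS26}. Rates in which mixing affects only a burn-in
period appear for regression in~\cite{ZT22}.

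Three further tools are borrowed. Rewarding a common intersection is the spread
reduction from the theory of sunflowers~\cite{ALWZ21}. The reweighting is a form
of Maurey's method~\cite{P81}. The forecasting argument builds on the
logarithmic margin complexity of thresholds and its connection with Hilbert's
inequality; see~\cite{FSSS03}.

\section{Notation, models, and theorem statements}
\label{sec:definitions}

\subsection{Conventions and the SVM}

The space \(\Hh\) is a separable real Hilbert space. Logarithms are natural
unless a base is shown, \(\log_+x:=\max\{0,\log x\}\), and \(C\) denotes a
universal constant. We make no attempt to keep constants small. Intervals of
indices contain integers only, and \([m]:=[1,m]\).

A sample is a family \(Z_i=(X_i,Y_i)\in\Hh\times\{-1,+1\}\) indexed by a fixed
finite set \(I\). Lowercase letters denote fixed examples. A pair
\((u,b)\in\Hh\times\mathbb R\) has scores and risk
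\[
 s_i(u,b):=Y_i(\ip u{X_i}+b),
 \qquad
 \Risk(u,b):=P\{(x,y):y(\ip ux+b)\le0\},
\]
where \(P\) is a Borel probability law. We treat two models together. In the
\emph{affine} model \(b\) is free, and we put \(\theta:=1\). In the
\emph{homogeneous} model \(b=0\), and we put \(\theta:=0\).

The sample is \emph{separable} if some pair has all scores at least one. The SVM
\((\widehat u,\widehat b)\) is then the pair of this kind with least
\(\norm u\). In the affine model, if all labels equal \(y\), we take \((0,y)\).
Put
\[
 K:=\max\Bigl\{1,\ \norm{\widehat u}^2\max_{i\in I}\norm{X_i}^2\Bigr\}.
\]
The geometric margin is \(1/\norm{\widehat u}\), so \(K\) is the squared
radius-to-margin ratio. The KKT conditions and measurability are discussed in
Appendix~\ref{sec:appendix}.

\subsection{Anchors and windows}

Fix a nonempty set \(J\subseteq I\) of \emph{anchors}. Each \(j\in J\) has a
fixed \emph{window} \(N(j)\subseteq I\) containing \(j\). Write
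\(N(B):=\bigcup_{j\in B}N(j)\). Let \(1\le d\le\Delta\) be such that
\[
 \text{each anchor lies in at most \(d\) windows,}
 \qquad
 \text{each index in \(I\) lies in at most \(\Delta\) windows.}
\]
The windows may be arbitrarily large. Define
\[
 n:=\frac{|J|}d,
 \qquad
 \Lambda(k):=1+\log_+\min\left\{\frac\Delta d,\frac nk\right\}.
\]
For \(0<\kappa\le1\), the sample is \emph{\(\kappa\)-anchored to \(P\)} if,
for every \(j\in J\) and every Borel set \(E\),
\begin{equation}
 \Pp\bigl(Z_j\in E\mid(Z_i)_{i\notin N(j)}\bigr)\ge\kappa P(E)
 \qquad\text{almost surely}.
 \label{eq:anchored}
\end{equation}
For \(\kappa=1\), this says that \(Z_j\) has law \(P\) and is independent of
the examples outside its window. Nothing further is assumed about the sample.

\subsection{The deterministic window model}

Fix examples \((x_i,y_i)_{i\in I}\), a budget \(k\ge1\), and a tolerance
\(\eps\in[0,1]\). A pair \((u,b)\) is \emph{\((k,\eps)\)-certified on}
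\(A\subseteq I\) if the following hold. Its scores on \(A\) are at least one,
and \(|b|\le\theta\sqrt k\). Moreover, there are a scale \(r>0\) and
coefficients \(\alpha_i\ge0\), supported on indices in \(A\) of score exactly
one, such that \(r\ge\norm{x_j}\) for all \(j\in A\cap J\) and
\begin{equation}
 \begin{gathered}
 r^2\norm u^2\le k,
 \qquad
 r\sum_i\alpha_i(\norm{x_i}+r)\le4k,\\
 r\Bigl\lVert u-\sum_i\alpha_iy_ix_i\Bigr\rVert
 +\theta r^2\Bigl|\sum_i\alpha_iy_i\Bigr|\le\eps\sqrt k.
 \end{gathered}
 \label{eq:certificate}
\end{equation}
The inequalities~\eqref{eq:certificate} remain true when \(r\) is decreased.
The substitution \((x_i,u,\alpha_i)\mapsto(x_i/r,ru,r^2\alpha_i)\) preserves all
scores and makes \(r=1\).

A set \(B\subseteq J\) is \emph{isolated} if none of its members lies in the
window of another. It is \emph{admissible in \(A\)} if it is isolated, it is
contained in \(A\), and some pair \((u_B,b_B)\) that is
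\((k,\eps)\)-certified on \(A\setminus N(B)\) satisfies
\[
 s_j(u_B,b_B)\le0\qquad(j\in B).
\]

\subsection{The forecasting model}

For forecasting we use the homogeneous model and identify an example with its
signed vector \(yx\). For \(k\ge1\), let \(\mathcal S_k\) be the class of
stationary processes \((Z_t)_{t\in\mathbb Z}\) in the unit ball of a separable
Hilbert space for which some \(u^*\) satisfies
\[
 \norm{u^*}^2\le k,
 \qquad
 \ip{u^*}{Z_t}\ge1\quad\text{almost surely}.
\]
These are the processes with margin at least \(\gamma=k^{-1/2}\). Write
\(u[A]\) for the SVM of the examples indexed by \(A\), with
\(u[\varnothing]=0\), and put
\[
 \Err_m:=\Pp\bigl(\ip{u[\{1,\ldots,m\}]}{Z_{m+1}}\le0\bigr).
\]
The mixing coefficient \(\beta(\tau)\) is the total variation distance between
the joint law of \((Z_t)_{t\le0}\) and \((Z_t)_{t\ge\tau}\) and the product of
their laws.

\subsection{Main results}

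\begin{theorem}[SVM bound for dependent samples]
\label{thm:main}
Let the sample be \(\kappa\)-anchored to \(P\). In both models, for every
\(\delta\in(0,1)\),
\[
 \boxed{
 \Pp\left(
  \text{the sample is separable},\quad
  \Risk(\widehat u,\widehat b)>
  \frac C{\kappa n}\left(K\Lambda(K)+\log\frac1\delta\right)
 \right)\le\delta.}
\]
\end{theorem}

Singleton windows give the theorem of~\cite{HK26}, up to the constant, together
with its affine version. Appending \(u/\norm u^2\) and placing it in every
window gives the realizable bound of~\cite{LS25} for any measurable choice of
separator \(u\). The intermediate values are also sharp.

\begin{theorem}[The overlap term is necessary]
\label{thm:sharp}
Let \(k,d,s,n\) be positive integers with \(n\ge4k\), and put \(\Delta=sd\).
There is a sample with these window parameters, \(1\)-anchored to a finitely
supported law \(P\), that is always separable with \(K\le44k\) and whose
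homogeneous SVM satisfies
\[
 \boxed{\E\Risk(\widehat u,0)\ge\frac{k\Lambda(k)}{24n}.}
\]
\end{theorem}

\begin{corollary}[Four sampling models]
\label{cor:models}
In each case below, with probability at least \(1-\delta\), either the sample is
not separable or the homogeneous or affine SVM obeys the stated bound.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{Dependency graphs.} The \(m\) examples have law \(P\), and each is
independent of the collection of its non-neighbors in a graph of maximum degree
less than \(d\). Then
\[
 \Risk\le\frac{Cd}m\left(K+\log\frac1\delta\right).
\]
\item \emph{Markov chains.} The examples are \(f(\xi_1),\ldots,f(\xi_m)\), where
\(f\) is measurable and \((\xi_t)_{t\ge0}\) is a Markov chain on a standard
Borel space with invariant law \(\pi\) and arbitrary initial law. From every
state, both the chain and its time reversal are within total variation \(1/4\)
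of \(\pi\) after \(\tau\ge1\) steps. Then, for \(P=\pi\circ f^{-1}\),
\[
 \Risk\le\frac{C\tau}m\left(K+\log\frac1\delta\right).
\]
\item \emph{Ranking and tuples.} The examples are
\(f(V_{i_1},\ldots,V_{i_s})\) for all \(i_1<\cdots<i_s\le m\), where the
\(V_i\) are i.i.d., \(m\ge s\), and \(P\) is the law of \(f(V_1,\ldots,V_s)\).
Then
\[
 \Risk\le\frac{Cs}m\left(K\log(es)+\log\frac1\delta\right).
\]
\item \emph{Augmentation.} The sample consists of \(m\) independent draws from
\(P\) and finitely many further examples, each a measurable function of a fixed
set of at most \(s\) of the draws. Then
\[
 \Risk\le\frac Cm\left(K\log(es)+\log\frac1\delta\right).
\]
\end{enumerate}
\end{corollary}

With \(m\) independent examples, the worst-case risk of every learner is at
least of order \(\min\{1,(\gamma^{-2}+\log(1/\delta))/m\}\); see
\cite[Section~2.2]{HK21}. Repeating each example \(d\) times shows that~(a) has
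the minimax order. So does~(b), by the reversible chain that redraws its state
with probability of order \(1/\tau\) and otherwise stays in place.

The deterministic statement behind Theorem~\ref{thm:main} is the following.

\begin{theorem}[Window count]
\label{thm:count}
Let \(A\subseteq I\), let \(1\le q\le n\) be an integer, and put
\(\ell:=\log(en/q)\). The family \(\Ff\) of \(q\)-element sets admissible in
\(A\) satisfies
\[
 \boxed{
 |\Ff|\le d^q\exp\left(
   6q+140k\min\left\{\ell,\ \log\frac{e\Delta}d+\eps\ell\right\}
 \right).}
\]
\end{theorem}

For forecasting, no form of independence is needed to obtain a \(1/m\) rate.

\begin{theorem}[Forecasting a stationary process]
\label{thm:stationary}
Every process in \(\mathcal S_k\) has \(\Err_m\le e^{37k}/m\) for all
\(m\ge1\). For \(k\ge40\) and \(m\ge4\),
\[
 \boxed{
 \min\left\{\frac18,\frac{2^{k/40}}{4m}\right\}
 \le\sup_{\mathcal S_k}\Err_m\le\frac{e^{37k}}m.}
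\]
\end{theorem}

\begin{theorem}[Forecasting a mixing process]
\label{thm:mixing}
For every process in \(\mathcal S_k\) and every integer \(\tau\ge1\) with
\(m\ge12\tau k\),
\[
 \boxed{\Err_m\le\frac{16k\sqrt{\min\{\tau,k\}}}m+4\beta(\tau).}
\]
\end{theorem}

Under geometric mixing, \(\Err_m\) is therefore \(O(k^{3/2}/m)\) after a burn-in
period, with a constant that does not involve the speed of mixing.

\section{From approximate certificates to the window count}
\label{sec:count}

Assume \(\Ff\ne\varnothing\), and fix a pair \((u_B,b_B)\) and a certificate for
each \(B\in\Ff\). Put \(c:=\log(8ed)\). For a nonempty \(\Gg\subseteq\Ff\),
define
\[
 \core\Gg:=\bigcap_{B\in\Gg}B,
 \qquad
 \Psi(\Gg):=\log|\Gg|+c\,|\core\Gg|.
\]
Since admissible sets are isolated,
\begin{equation}
 B\setminus\core\Gg\subseteq(A\cap J)\setminus N(\core\Gg)
 \qquad(B\in\Gg).
 \label{eq:free}
\end{equation}

\subsection{A common scale and a nearly common intercept}

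Let \(\Ff_0\) maximize \(\Psi\), so that \(\log|\Ff|\le\Psi(\Ff_0)\). If
\(\Ff_0\) has one member, then \(\log|\Ff|\le cq\) and
Theorem~\ref{thm:count} holds. Otherwise, by~\eqref{eq:free}, we can choose an
anchor \(j_0\) of largest norm in \((A\cap J)\setminus N(\core\Ff_0)\).

By maximality, an anchor outside the core belongs to at most a fraction
\(e^{-c}\le1/(8d)\) of the members of \(\Ff_0\). At most \(d\) windows contain
\(j_0\). Hence \(j_0\notin N(B)\) for at least \(7/8\) of the members, and their
certificates have scale at least \(\norm{x_{j_0}}\). Cover
\([-\sqrt k,\sqrt k]\) by at most \(5\sqrt k\) real intervals of length
\(1/2\). Among these members, keep the largest class whose intercepts lie in one
interval, and call it \(\Ff_1\). Then
\begin{equation}
 \log|\Ff|\le\Psi(\Ff_1)+\log(6\sqrt k)\le\Psi(\Ff_1)+2k.
 \label{eq:reduction}
\end{equation}
Decrease the scales in \(\Ff_1\) to their minimum, and rescale so that this
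minimum is one. Now \eqref{eq:certificate} holds with \(r=1\) throughout
\(\Ff_1\), any two intercepts differ by at most \(1/2\), and every anchor in
\(A\setminus N(\core\Ff_1)\) has norm at most one.

\subsection{Conditional means in an extremal subfamily}

Give each nonempty \(\Gg\subseteq\Ff_1\) the uniform law, and write
\[
 \bar u:=\E u_B,\qquad
 \bar b:=\E b_B,\qquad
 \bar s_i:=s_i(\bar u,\bar b),\qquad
 \Var(\Gg):=\E\norm{u_B-\bar u}^2\le k.
\]
For \(\lambda\ge0\), let
\[
 M(\lambda):=\max_{\varnothing\ne\Gg\subseteq\Ff_1}
 \bigl(\Psi(\Gg)-\lambda\Var(\Gg)\bigr),
\]
and call a maximizer \emph{\(\lambda\)-extremal}.

\begin{lemma}[Events cannot move the mean far]
\label{lem:split}
Let \(\Gg\) be \(\lambda\)-extremal. Let \(E\subseteq\Gg\) have probability
\(p\in(0,1)\), and put \(a(E):=\norm{\E[u_B\mid E]-\bar u}\). Then
\begin{equation}
 \boxed{
 \lambda a(E)^2+c\,\bigl(|\core E|-|\core\Gg|\bigr)\le\log\frac ep.}
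 \label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
Let \(E':=\Gg\setminus E\), and let \(h(p)\le p\log(e/p)\) be the binary
entropy. We have
\begin{align*}
 \log|\Gg|&=h(p)+p\log|E|+(1-p)\log|E'|,\\
 \Var(\Gg)&\ge p\Var(E)+(1-p)\Var(E')+p\,a(E)^2.
\end{align*}
The objective is at most \(M(\lambda)\) on both \(E\) and \(E'\), and
\(\core E'\supseteq\core\Gg\). Therefore
\[
 M(\lambda)\le M(\lambda)+h(p)-\lambda p\,a(E)^2
 -cp\bigl(|\core E|-|\core\Gg|\bigr).
\]
Divide by \(p\).
\end{proof}

We apply this to two kinds of event: that an anchor is chosen, and that an
example is deleted.

\begin{lemma}[Rare anchors and small variance]
\label{lem:decay}
Let \(\Gg\) be \(\lambda\)-extremal. If \(\lambda\ge9\), then
\begin{equation}
 \boxed{
 p_j:=\Pp(j\in B)\le\frac{e^{-\lambda/16}}{8d}
 \qquad(j\in J\setminus\core\Gg).}
 \label{eq:rare}
\end{equation}
If \(\lambda\ge\lambda_0:=9+16\log(\Delta/d)\), then
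\begin{equation}
 \boxed{\Var(\Gg)\le4k\,e^{-(\lambda-\lambda_0)/32}+2\eps k.}
 \label{eq:variance}
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on \(j\in B\) adds \(j\) to the core. Thus \eqref{eq:split} gives
the preliminary bound \(p_j\le e^{1-c}=1/(8d)\) for \(j\notin\core\Gg\).

Let \(i\in A\setminus N(\core\Gg)\), let \(E_i:=\{i\in N(B)\}\), and suppose that
\(\pi_i:=\Pp(E_i)\le1/8\). We claim that, for \(\lambda\ge9\),
\begin{equation}
 1-\bar s_i\le\frac87\left(\frac{\sqrt{\pi_i}}3\norm{x_i}+\frac{\pi_i}2\right).
 \label{eq:deficit}
\end{equation}
Outside \(E_i\) the score \(s_i=s_i(u_B,b_B)\) is at least one. This proves the
claim if \(\pi_i=0\). Otherwise,
\[
 1-\bar s_i
 \le\E[s_i\mid E_i^c]-\bar s_i
 =\frac{\pi_i}{1-\pi_i}\bigl(\bar s_i-\E[s_i\mid E_i]\bigr)
 \le\frac87\pi_i\left(a(E_i)\norm{x_i}+\frac12\right).
\]
By~\eqref{eq:split}, \(9a(E_i)^2\le\log(e/\pi_i)\le1/\pi_i\), and the claim
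follows.

Now let \(j\notin\core\Gg\) have \(p_j>0\). By~\eqref{eq:free},
\(j\in A\setminus N(\core\Gg)\), so \(\norm{x_j}\le1\). A union bound over the
windows containing \(j\) gives \(\pi_j\le1/8\), and \eqref{eq:deficit} gives
\(\bar s_j\ge3/4\). Conditional on \(j\in B\), the score is nonpositive. The
intercept accounts for at most \(1/2\) of this difference, so
\(a(\{j\in B\})\ge1/4\). A second use of~\eqref{eq:split} yields
\(\lambda/16+c\le\log(e/p_j)\), which is~\eqref{eq:rare}.

Suppose next that \(\lambda\ge\lambda_0\). For every
\(i\in A\setminus N(\core\Gg)\),
\[
 \pi_i\le\frac\Delta{8d}e^{-\lambda/16}\le\frac18e^{-(\lambda-\lambda_0)/16},
 \qquad\text{so}\qquad
 1-\bar s_i\le e^{-(\lambda-\lambda_0)/32}(\norm{x_i}+1).
\]
No other index carries a coefficient in any certificate of \(\Gg\). Fix \(B\),
let \(\alpha_i\) be its coefficients, and put
\(v_B:=u_B-\sum_i\alpha_iy_ix_i\). Positive coefficients occur only at score
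one. Hence
\[
 \ip{u_B}{u_B-\bar u}
 =\sum_i\alpha_i(1-\bar s_i)
  +\ip{v_B}{u_B-\bar u}-(b_B-\bar b)\sum_i\alpha_iy_i .
\]
By~\eqref{eq:certificate}, the first term is at most
\(4ke^{-(\lambda-\lambda_0)/32}\). Since \(\norm{u_B-\bar u}\le2\sqrt k\) and
\(|b_B-\bar b|\le\theta/2\), the other two total at most \(2\eps k\). The mean of
the left side is \(\Var(\Gg)\).
\end{proof}

\subsection{Integration over the variance penalty}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put \(\lambda_1:=9+32\log(n/q)\le32\ell\). The function \(M\) is a maximum of
finitely many affine functions. Wherever it is differentiable, its derivative is
minus the variance of an extremal subfamily. Using \(\Var\le k\)
and~\eqref{eq:variance},
\begin{equation}
 \Psi(\Ff_1)\le M(0)
 \le M(\lambda_1)+k\min\{\lambda_1,\ \lambda_0+128+2\eps\lambda_1\}.
 \label{eq:integral}
\end{equation}

Let \(\Gg\) be \(\lambda_1\)-extremal. By~\eqref{eq:rare},
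\[
 q':=q-|\core\Gg|=\sum_{j\notin\core\Gg}p_j\le\frac{q^2}n.
\]
If \(q'\ge1\), the inequality \(\log(ex)\le2\sqrt x\) gives
\[
 \log|\Gg|\le\log\binom{|J|}{q'}
 \le q'\log d+q'\log\frac{en}{q'}
 \le q'\log d+2\sqrt{q'n}
 \le q'\log d+2q.
\]
The final bound is also true if \(q'=0\). Therefore
\(M(\lambda_1)\le(c+2)q\le q\log d+6q\). Combine this with
\eqref{eq:reduction} and~\eqref{eq:integral}, noting that
\[
 2+\lambda_1\le34\ell,
 \qquad
 2+\lambda_0+128+2\eps\lambda_1\le139\log\frac{e\Delta}d+64\eps\ell.
 \qedhere
\]
\end{proof}

\section{From the window count to the risk bound}
\label{sec:risk}

We first show that the actual SVM remains certified after many different window
deletions. A large risk would then produce more admissible sets than
Theorem~\ref{thm:count} allows.

\subsection{Random deletion preserves a certificate}

Let \(k\ge1\), and let \(q\ge k\) be an integer with \(n\ge2^{14}q\). Put
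\begin{equation}
 \sigma:=\frac{32q}{|J|},
 \qquad
 \eps:=\min\{1,12\sqrt{\sigma\Delta}\}.
 \label{eq:parameters}
\end{equation}
For a fixed separable sample, call \(D\subseteq J\) \emph{good} if the SVM of
the full sample is \((k,\eps)\)-certified on \(I\setminus N(D)\), and at least
\(q\) members of \(D\) lie in the window of no other member of \(D\).

\begin{lemma}[Weight of the good deletions]
\label{lem:thinning}
Every separable sample with \(K\le k\) satisfies
\[
 \boxed{\sum_{D\text{ good}}\sigma^{|D|}\ge\frac12.}
\]
\end{lemma}

\begin{proof}
Rescale so that \(\norm{x_i}\le1\) for all \(i\) and
\(\norm{\widehat u}^2\le k\). Let \(\alpha_i\) be the coefficients of
Lemma~\ref{lem:kkt}, and write \(\alpha(W):=\sum_{i\in W}\alpha_i\). Then
\[
 \alpha(I)\le k,\qquad
 \sum_{j\in J}\alpha(N(j))\le\Delta k,\qquad
 |\widehat b|\le\theta\sqrt k.
\]
If \(\eps=1\), put \(J':=J\). If \(\eps<1\), put
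\(J':=\{j\in J:\alpha(N(j))\le1\}\). In the second case
\(\sigma\Delta<1/144\), so \(|J\setminus J'|\le\Delta k\le\Delta q\le|J|/2\).

Include each member of \(J'\) in \(D\) independently with probability
\(\sigma\). Each outcome has probability at most \(\sigma^{|D|}\), so it is
enough to show that \(D\) is good with probability at least \(1/2\).

We have \(\E|D|\ge16q\), and Chebyshev's inequality gives
\(\Pp(|D|<2q)\le1/12\). The expected number of members of \(D\) lying in the
window of another member is at most
\[
 \sigma^2|J|d=\frac{1024q^2}n\le\frac q{16}.
\]
This number exceeds \(q\) with probability at most \(1/16\).

It remains to find the certificate, for which we take \(r=1\). If \(\eps=1\),
zero coefficients suffice. Otherwise let \(c_{ii'}\) count the \(j\in J'\) whose
windows contain both \(i\) and \(i'\), and use the coefficients
\(\alpha_i\omega_i\), where
\[
 \omega_i:=\frac{\one_{\{i\notin N(D)\}}}{(1-\sigma)^{c_{ii}}}\le2.
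\]
The first two inequalities in~\eqref{eq:certificate} hold. Also
\(\E\omega_i=1\), and
\[
 0\le\E(\omega_i-1)(\omega_{i'}-1)=(1-\sigma)^{-c_{ii'}}-1\le2\sigma c_{ii'}.
\]
For any vectors \(v_i\) of norm at most one, it follows that
\[
 \E\Bigl\lVert\sum_i\alpha_i(\omega_i-1)v_i\Bigr\rVert^2
 \le2\sigma\sum_{j\in J'}\alpha(N(j))^2\le2\sigma\Delta k.
\]
Apply this to \(v_i=y_ix_i\) and to the scalars \(v_i=y_i\). The residual in the
last inequality of~\eqref{eq:certificate} then has mean at most
\(2\sqrt{2\sigma\Delta k}\). It exceeds \(\eps\sqrt k\) with probability at most
\(1/4\). The three failure probabilities sum to less than \(1/2\).
\end{proof}

\subsection{Deleted anchors as test points}

\begin{proposition}[Tail bound at a fixed budget]
\label{prop:layer}
Let the sample be \(\kappa\)-anchored to \(P\). For \(k\ge1\) and
\(\eta\in(0,1)\), put
\[
 q:=\left\lceil8000k\Lambda(k)+\log\frac2\eta\right\rceil,
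 \qquad
 \rho:=\frac{32e^{40}q}{\kappa n}.
\]
The event \(\mathcal E\) that the sample is separable, \(K\le k\), and
\(\Risk(\widehat u,\widehat b)>\rho\) satisfies
\[
 \boxed{\Pp(\mathcal E)\le\eta.}
\]
\end{proposition}

\begin{proof}
We may assume \(\rho<1\), which implies \(n\ge2^{14}q\). Define \(\sigma\) and
\(\eps\) by~\eqref{eq:parameters}. With \(x:=q\Delta/(nd)\), we have
\(\ell=\log(e\Delta/d)+\log(1/x)\) and
\[
 \eps\log_+\frac1x\le12\sqrt{32x}\,\log_+\frac1x\le50.
\]
Thus \(\log(e\Delta/d)+\eps\ell\le52\log(e\Delta/d)\). Also
\(\ell\le\log(en/k)\). By Theorem~\ref{thm:count}, for every sample and every
\(A\), the number of admissible \(q\)-sets is at most
\begin{equation}
 d^q\exp\bigl(6q+140\cdot52\,k\Lambda(k)\bigr)\le d^qe^{7q}.
 \label{eq:count-used}
\end{equation}

Fix \(A\subseteq I\) and an isolated \(q\)-set \(B\subseteq A\cap J\). Let
\(H(A,B)\) be the event that some pair certified on \(A\setminus N(B)\) has risk
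greater than \(\rho\). It depends only on \(Z_{A\setminus N(B)}\). For each
\(j\in B\), those examples and the other anchors of \(B\) all lie outside
\(N(j)\). Applying~\eqref{eq:anchored} to one anchor at a time gives
\[
 \operatorname{Law}(Z_{A\setminus N(B)},Z_B)
 \ge\kappa^q\operatorname{Law}(Z_{A\setminus N(B)})\otimes P^q.
\]
For any value of \(Z_{A\setminus N(B)}\) in \(H(A,B)\), the values of \(Z_B\)
that make \(B\) admissible have \(P^q\)-measure at least \(\rho^q\). Hence
\[
 \Pp(B\text{ is admissible in }A)\ge(\kappa\rho)^q\,\Pp(H(A,B)).
\]
Summing over \(B\) and using~\eqref{eq:count-used},
\begin{equation}
 \sum_B\Pp(H(A,B))\le\left(\frac{de^7}{\kappa\rho}\right)^q.
 \label{eq:sum}
\end{equation}

Every good set is a disjoint union \(D'\cup B\), where \(B\) is an isolated
\(q\)-subset of \(J\setminus N(D')\). On \(\mathcal E\), the SVM itself witnesses
\(H(I\setminus N(D'),B)\). Lemma~\ref{lem:thinning} therefore gives
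\[
 \frac12\one_{\mathcal E}
 \le\sum_{D'\subseteq J}\sigma^{|D'|+q}\sum_B\one_{H(I\setminus N(D'),B)}.
\]
Take expectations, and use \eqref{eq:sum} and \((1+\sigma)^{|J|}\le e^{32q}\):
\[
 \Pp(\mathcal E)
 \le2e^{32q}\left(\frac{\sigma de^7}{\kappa\rho}\right)^q
 =2e^{-q}\le\eta.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:layer} for each integer \(k\ge1\), with
\(\eta=\delta2^{-k}\). The exceptional events have total probability at most
\(\delta\). Outside them, take \(k=\lceil K\rceil\le2K\). Since
\(1\le\Lambda(k)\le\Lambda(K)\), the corresponding \(q\) is at most a universal
multiple of \(K\Lambda(K)+\log(1/\delta)\).
\end{proof}

\subsection{Finding the anchors}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
We use \(\kappa=1\) in every case. In~(a), all examples are anchors, the windows
are the closed neighborhoods, and \(\Delta=d\). In~(c), take
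\(\lfloor m/s\rfloor\) disjoint tuples as anchors, and let the window of an
anchor consist of all tuples that meet it. Then \(d=1\) and \(\Delta=s\).
In~(d), the anchors are the original draws. The window of a draw contains it and
the examples derived from it, so again \(d=1\) and \(\Delta=s\).

For~(b) we use the standard separation estimate~\cite{AD87} and
splitting~\cite{N78}. Let \(Q\) be the transition kernel and \(Q^*\) its
reversal. Fix a state \(x\), and let \(g\) be the density of the minimum of the
measures \(Q^\tau(x,\cdot)\) and \(\pi\) with respect to \(\pi\). Then
\(0\le g\le1\) and \(\int g\,d\pi\ge3/4\), so \((Q^*)^\tau g\ge1/2\). For every
measurable \(E\),
\[
 Q^{2\tau}(x,E)\ge\int g(z)Q^\tau(z,E)\,\pi(dz)
 =\int_E(Q^*)^\tau g\,d\pi\ge\frac{\pi(E)}2.
\]
We may thus generate the states at times \(t_l:=2\tau l\) using independent fair
coins \(\zeta_l\). If \(\zeta_l=1\), the state is a fresh draw from \(\pi\).
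Otherwise it is drawn from the kernel \(2Q^{2\tau}-\pi\). Intermediate states
are filled in from their conditional law given the two adjacent endpoints.

Let \(n_0:=\lfloor m/(4\tau)\rfloor\), and condition on the coins. For odd
\(l<2n_0\) with \(\zeta_l=\zeta_{l+1}=1\), make \(t_l\) an anchor whose window
consists of the times strictly between \(t_{l-1}\) and \(t_{l+1}\). Its state
has law \(\pi\) and is independent of all states outside the window. The windows
are disjoint, so \(d=\Delta=1\). By Hoeffding's inequality, there are fewer than
\(n_0/8\) anchors with probability at most \(e^{-n_0/32}\). If this is at most
\(\delta/2\), apply Theorem~\ref{thm:main} conditionally, with \(\delta/2\).
Otherwise the claimed risk bound exceeds one for large enough \(C\).
\end{proof}

\subsection{Samples that attain the bound}

The construction is a coupon-collector argument. An added example inspects a few
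originals and steers the SVM against the one coupon that they omit.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All labels are \(+1\). Put
\[
 t:=\min\left\{s,\left\lfloor\tfrac12\sqrt{n/k}\right\rfloor\right\}\ge1,
 \qquad
 p:=1-(2t+2)^{-1/n}.
\]
Since \((t+1)\log(2t+2)\le4t^2\le n/k\), we have \(k(t+1)p\le1\) and
\[
 p\ge\frac{\log(2t+2)}{2n}\ge\frac{\Lambda(k)}{6n}.
\]
Take orthonormal vectors \(e_0\), \(e_g\), \(e_{g,a}\), for \(g\in[k]\) and
\(0\le a\le t\). Define
\[
 z_{g,a}:=\tfrac12(e_g+e_{g,a}),
 \qquad
 v_{g,a}:=2e_g-3e_{g,a}.
\]
Let \(P\) give mass \(p\) to each \(z_{g,a}\) and the remaining mass to \(e_0\).

Draw \(n\) independent points from \(P\). Include \(d\) copies of each, and make
all copies anchors. For every \(t\)-subset of the draws, include one more
example. It is \(v_{g,a}/13\) if these draws are exactly the points \(z_{g,a'}\)
with \(a'\ne a\), for some \(g,a\), and it is \(e_0\) otherwise. The window of a
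copy consists of all copies of the same draw and all added examples whose subset
contains that draw. The sample is \(1\)-anchored, with overlaps \(d\) and
\(td\le\Delta\). All examples lie in the unit ball and have score at least one
under \(e_0+\frac{13}2\sum_{g=1}^ke_g\). Hence \(K\le44k\).

The SVM problem splits over the orthogonal groups \(g\). Suppose that exactly one
point \(z_{g,a}\) of group \(g\) is missing from the draws. The constraints of
this group come from the other points \(z_{g,a'}\) and from \(v_{g,a}/13\). The
vector \(v_{g,a}\) is the least-norm solution of the last constraint and
satisfies the others. It is therefore the component of the SVM in this group,
and it gives \(z_{g,a}\) score \(-1/2\).

The number \(U\) of missing points in a group has \(\E U=1/2\). Since
\((1-2p)^n\le(1-p)^{2n}\), it also has \(\E U(U-1)\le1/4\). Thus
\(\Pp(U=1)\ge\E U-\E U(U-1)\ge1/4\), and the expected risk is at least \(kp/4\).
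\end{proof}

\section{From moving samples to forecasting bounds}
\label{sec:forecast}

By Lemma~\ref{lem:nested}, an SVM retrained on a growing sample makes at most
\(k\) mistakes. Stationarity then gives \(\sum_m\Err_m\le k\), so a uniformly
random sample length in \([m]\) has error at most \(k/m\). This gives no rate for
a prescribed length. For that we must count the mistakes of an SVM that drops its
oldest example whenever it receives a new one.

\subsection{A mistake bound independent of the sample length}

We use Hilbert's inequality~\cite[Theorem~294]{HLP52}: the matrix \(T\) with
\(T_{ij}=1/(j-i)\) for \(i\ne j\) and \(T_{ii}=0\) has \(\ell_2\) operator norm
at most \(\pi\). Taking coordinates extends it to Hilbert-valued sequences.

\begin{lemma}[Length of a steered sequence]
\label{lem:hilbert}
Let \(k\ge1\). Suppose that \(u_1,\ldots,u_\nu\) and \(w_1,\ldots,w_\nu\) satisfy
\(\norm{w_i}\le k\) and
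\begin{equation}
 1\le\norm{u_i-u_j}^2\le\ip{w_i+w_j}{u_i-u_j}\qquad(i<j).
 \label{eq:steered}
\end{equation}
Then
\[
 \boxed{\nu\le e^{37k}.}
\]
\end{lemma}

\begin{proof}
Consider an interval of \(h\) indices. Let \(v_i\) be \(u_i\) minus its mean over
the interval, and let \(V:=h^{-1}\sum_i\norm{v_i}^2\). With all sums restricted
to the interval, \eqref{eq:steered} gives
\begin{equation}
 \sum_{i<j}\frac{\norm{u_i-u_j}^2}{j-i}
 \le\sum_i\ip{w_i}{(T\one)_iv_i-(Tv)_i}
 \le2\pi kh\sqrt V.
 \label{eq:hilbert}
\end{equation}
The last step uses Cauchy--Schwarz, \(\norm{T\one}_2\le\pi\sqrt h\), and
\(\norm{Tv}_2\le\pi\sqrt{hV}\).

Let \(L:=\lfloor\log_2\nu\rfloor\), and assume \(L\ge2\). For \(1\le l\le L\), let
\(V_l\) be the average of \(V\) over the dyadic intervals of length \(2^l\) in
\([2^L]\). Put \(S_l:=V_1+\cdots+V_l\). On any interval,
\(\sum_{i<j}\norm{u_i-u_j}^2=h^2V\). In particular \(V_l\ge1/4\), and so
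\(S_l\ge l/4\).

The reciprocal lengths of the dyadic intervals containing a given pair \(i<j\)
sum to at most \(2/(j-i)\). Hence the left side of~\eqref{eq:hilbert}, averaged
over the intervals of length \(h=2^l\), is at least \(hS_l/2\). Jensen's
inequality yields \(S_l\le4\pi k\sqrt{V_l}\). For \(l\ge2\), it follows that
\[
 \frac1{S_{l-1}}-\frac1{S_l}\ge\frac{V_l}{S_l^2}\ge\frac1{(4\pi k)^2}.
\]
Put \(l_0:=\lfloor L/2\rfloor\), and sum over \(l_0<l\le L\). This gives
\(4/l_0\ge l_0/(4\pi k)^2\), so \(l_0\le8\pi k\). Therefore
\(\nu<2^{16\pi k+2}\le e^{37k}\).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stationary}]
Fix a realization. Let \(t_1<\cdots<t_\nu\) be the times \(t\in[m]\) at which the
SVM trained on \([t-m,t-1]\) gives \(Z_t\) nonpositive score. Let \(u_j\) be the
SVM used at time \(t_j\). For \(i<j\), the example \(Z_{t_i}\) belongs to the
training set of \(u_j\), so \(\norm{u_i-u_j}\ge1\).

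Split the KKT representation as \(u_j=u_j^-+u_j^+\), where \(u_j^-\) uses the
indices at most zero and \(u_j^+\) the positive indices. Put
\(w_j:=u_j^--u_j^+\). The coefficients sum to at most \(k\), so
\(\norm{w_j}\le k\).

Let \(i<j\). The examples in \(u_j^-\) have score one under \(u_j\) and belong to
the training set of \(u_i\). The examples in \(u_i^+\) have score one under
\(u_i\) and belong to the training set of \(u_j\). Thus
\[
 \ip{u_j^-}{u_i-u_j}\ge0,
 \qquad
 \ip{u_i^+}{u_i-u_j}\le0,
\]
and consequently
\[
 \ip{w_i+w_j}{u_i-u_j}
 =\norm{u_i-u_j}^2+2\ip{u_j^--u_i^+}{u_i-u_j}
 \ge\norm{u_i-u_j}^2.
\]
Lemma~\ref{lem:hilbert} gives \(\nu\le e^{37k}\). By stationarity,
\(\E\nu=m\Err_m\).
\end{proof}

\subsection{Exponentially many mistakes}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stationary}]
Let \(L:=\min\{\lfloor k/40\rfloor,\lfloor\log_2m\rfloor-1\}\ge1\) and
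\(\nu:=2^L\le m/2\). Number the leaves of a complete binary tree of depth \(L\)
from left to right. For an internal ancestor \(v\) of leaf \(j\), let
\(\chi_j(v)=+1\) if \(j\) is in its right subtree, and \(\chi_j(v)=-1\)
otherwise. Take orthonormal vectors \(f_v,f_v',e_0,\ldots,e_\nu\). Summing over
the internal ancestors of \(j\), define the unit vectors
\[
 g_j:=\frac1{\sqrt{2L}}\sum_v\bigl(\chi_j(v)f_v+f_v'\bigr),
 \qquad
 h_j:=\frac1{\sqrt{2L}}\sum_v\bigl(f_v-\chi_j(v)f_v'\bigr).
\]
The signs of two distinct leaves differ at exactly one common ancestor. Hence
\[
 \ip{g_i}{g_j}\ge0,
 \qquad
 \ip{h_i}{g_j}=\frac{\operatorname{sign}(j-i)}L,
 \qquad\text{where }\operatorname{sign}0:=0.
\]
Put \(M:=20L\) and \(a:=\sqrt{M-10}\), and define
\[
 u_j:=ae_0+g_j+3e_j,
 \qquad
 z_j^\pm:=\frac{u_j}M\pm\frac{h_j}2,
 \qquad
 z_j^0:=\frac{e_0}a-\frac{e_j}2.
\]
Then \(\norm{u_j}^2=M\) and \(\ip{u_i}{u_j}/M\ge1-1/(2L)\). Thus \(u_j\) has
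score at least one on \(z_i^-\) for \(i\ge j\), on \(z_i^+\) for \(i\le j\), on
\(z_i^0\) for \(i\ne j\), and on \(e_0/a\). Its score on \(z_j^0\) is \(-1/2\).
All these examples lie in the unit ball and have score at least one under
\((M/a)e_0\), whose squared norm is at most \(2M\le k\).

Form a sequence of period \(2m\). For \(j\in[\nu]\), put \(z_j^-\) at time
\(2j\), put \(z_j^+\) at time \(2j+m-1\), and put \(z_j^0\) at time \(2j+m\).
Fill the other times with \(e_0/a\).

The vector \(u_j\) is feasible for the times \([2j,2j+m-1]\). Any feasible vector
has score at least one on \((z_j^-+z_j^+)/2=u_j/M\), and hence squared norm at
least \(M\). So \(u_j\) is the SVM of these \(m\) examples, and it misclassifies
the next one. A uniformly random shift makes the sequence stationary, with
\[
 \Err_m\ge\frac\nu{2m}\ge\min\left\{\frac18,\frac{2^{k/40}}{4m}\right\}.
 \qedhere
\]
\end{proof}

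\subsection{Mixing separates the two ends}

The preceding example coordinates observations that are \(m\) steps apart. Under
mixing, we can instead cut the sample and exchange its two parts.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let \(\alpha\) be KKT coefficients for the SVM of \([m]\). For
\(1\le t\le m-2\tau\), put
\[
 e(t):=\tau\bigl(\lceil t/\tau\rceil+1\bigr),
 \qquad
 W_t:=[t,e(t)],
 \qquad
 W_t':=[m+1-e(t),\,m+1-t].
\]
Each index lies in at most \(2\tau\) of the sets \(W_t'\). Hence
\(\alpha(W_t')\le1/2\) for at least \(m-2\tau-4\tau k\ge m/2\) values of \(t\).
By Lemma~\ref{lem:nested}, deleting such a set moves the SVM by at most \(1/2\).
Therefore
\[
 \frac m2\Err_m
 \le\sum_t\Pp\left(\ip{u[[m]\setminus W_t']}{Z_{m+1}}\le\tfrac12\right).
\]
The event on the right involves a run of \(t\) examples ending with the test
point, and another run of \(m-e(t)\) examples. So does the event
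\[
 F_t:=\left\{\ip{u[[m]\setminus W_t]}{Z_t}\le\tfrac12\right\}.
\]
The SVM ignores order, and in both cases the runs are at least \(\tau\) apart.
Comparing both with independent runs shows that the two probabilities differ by
at most \(2\beta(\tau)\). Thus
\begin{equation}
 \frac m2\Err_m\le\E\sum_t\one_{F_t}+2m\beta(\tau).
 \label{eq:exchange}
\end{equation}

Fix \(l\), consider the times with \(\lceil t/\tau\rceil=l\), and put
\(a_l:=\alpha([(l-1)\tau+1,(l+1)\tau])\). The sets \([m]\setminus W_t\) increase
with \(t\) in this range. If \(F_t\) occurs, adding the example \(t\) moves the
SVM by at least \(1/2\), and so raises its squared norm by at least \(1/4\). By
Lemma~\ref{lem:nested}, the total increase is at most \(\min\{k,a_l^2\}\). The
number of such times is therefore at most
\[
 \min\{\tau,4k,4a_l^2\}\le4a_l\sqrt{\min\{\tau,k\}}.
\]
Since \(\sum_la_l\le2k\), substitution in~\eqref{eq:exchange} proves the theorem.
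\end{proof}

\section{Conclusion}

Dependence enters the SVM risk bound in two ways. Overlap at the anchors divides
the sample size by \(d\). Further overlap at the other examples multiplies the
margin term by \(\log(e\Delta/d)\), until the bound for arbitrary separators is
reached. Both costs are necessary. The number of additional examples and the
sizes of the windows play no role.

For forecasting, stationarity alone gives a \(1/m\) rate, but the constant is
exponential in \(\gamma^{-2}\) in the worst case. Sufficiently fast mixing makes
it at most of order \(\gamma^{-3}\) after a burn-in period.

We leave two questions open. The first is whether the exponent \(3\) can be
lowered. The second is whether the assumption on the time reversal can be removed
from Corollary~\ref{cor:models}(b).

\appendix

\section{Convex-analytic facts}
\label{sec:appendix}

\begin{lemma}[KKT coefficients]
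\label{lem:kkt}
The SVM of a separable sample is well defined. There are \(\alpha_i\ge0\),
supported on examples of score one, such that
\[
 \boxed{
 \widehat u=\sum_i\alpha_iy_ix_i,
 \qquad
 \theta\sum_i\alpha_iy_i=0,
 \qquad
 \sum_i\alpha_i=\norm{\widehat u}^2.}
\]
Moreover, \(|\widehat b|\le\theta\sqrt K\).
\end{lemma}

\begin{proof}
In the affine model with only one label, take \(\alpha=0\). If both labels
occur, the constraints of one positive and one negative example give
\(|b|\le\norm u\max_i\norm{x_i}\) for every feasible pair. This proves the last
assertion.

Projection onto the span of the \(x_i\) reduces the problem to a
finite-dimensional convex program with linear constraints and compact sublevel
sets. A minimizer exists, and \(\widehat u\) is unique by strict convexity. The
Kuhn--Tucker theorem~\cite[Section~28]{R70} gives the first two identities and the
support condition. Then
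\(\sum_i\alpha_i=\sum_i\alpha_is_i(\widehat u,\widehat b)=\norm{\widehat u}^2\).
Finally, when both labels occur in the affine model, \(\widehat u\ne0\), so both
labels have active constraints. These determine \(\widehat b\).
\end{proof}

\begin{lemma}[Nested samples]
\label{lem:nested}
In the homogeneous model, let \(A\subseteq A'\) index separable signed vectors
\(z_i\) in the unit ball, and let \(\alpha\) be KKT coefficients for \(A'\). Then
\[
 \boxed{
 \norm{u[A']-u[A]}^2\le\norm{u[A']}^2-\norm{u[A]}^2\le\alpha(A'\setminus A)^2.}
\]
\end{lemma}

\begin{proof}
Write \(u=u[A]\) and \(u'=u[A']\). Since \(u'\) is feasible for \(A\), the
optimality of \(u\) gives \(\ip u{u'-u}\ge0\). This is the first inequality. For
the second, put \(w:=\sum_{i\in A}\alpha_iz_i\). Then
\(\ip uw\ge\alpha(A)=\ip{u'}w\), so
\[
 \norm u^2\ge2\ip uw-\norm w^2\ge2\ip{u'}w-\norm w^2
 =\norm{u'}^2-\norm{u'-w}^2.
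\]
Finally, \(\norm{u'-w}\le\alpha(A'\setminus A)\).
\end{proof}

The risk is a Borel function of \((u,b)\), and the KKT conditions characterize
the SVM. Each event in Section~\ref{sec:risk} that asserts the existence of a pair
and a certificate is therefore a projection of a Borel set in a Polish space. Such
sets are analytic, and hence universally measurable. Probabilities and Fubini's
theorem are understood with respect to completed measures.

\begin{thebibliography}{99}
\small

\bibitem{AD87}
D.~Aldous and P.~Diaconis.
Strong uniform times and finite random walks.
\emph{Adv. Appl. Math.} 8, 1987.

\bibitem{ALWZ21}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Ann. of Math.} 194, 2021.

\bibitem{BHQS21}
A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao.
Robust learning under clean-label attack.
\emph{COLT}, 2021.

\bibitem{FSSS03}
J.~Forster, N.~Schmitt, H.~U.~Simon, and T.~Suttorp.
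Estimating the optimal margins of embeddings in Euclidean half spaces.
\emph{Machine Learning} 51, 2003.

\bibitem{GKL20}
A.~Gr{\o}nlund, L.~Kamma, and K.~G.~Larsen.
Near-tight margin-based generalization bounds for support vector machines.
\emph{ICML}, 2020. arXiv:2006.02175.

\bibitem{HK21}
S.~Hanneke and A.~Kontorovich.
Stable sample compression schemes: new applications and an optimal SVM margin
bound.
\emph{ALT}, 2021. arXiv:2011.04586.

\bibitem{HK26}
S.~Hanneke and A.~Kontorovich.
Sharp margin-based generalization bounds for realizable SVM.
arXiv:2609.17845, 2026.

\bibitem{HLP52}
G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya.
\emph{Inequalities}, second edition.
Cambridge University Press, 1952.

\bibitem{J04}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures Algorithms} 24, 2004.

\bibitem{LPS26}
K.~G.~Larsen, C.~Pabbaraju, and A.~Shetty.
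Learning with monotone adversarial corruptions.
Preprint, 2026.

\bibitem{LS25}
K.~G.~Larsen and N.~Schalburg.
Tight generalization bounds for large-margin halfspaces.
arXiv:2502.13692, 2025.

\bibitem{MR10}
M.~Mohri and A.~Rostamizadeh.
Stability bounds for stationary \(\varphi\)-mixing and \(\beta\)-mixing
processes.
\emph{J. Mach. Learn. Res.} 11, 2010.

\bibitem{N78}
E.~Nummelin.
A splitting technique for Harris recurrent Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.

\bibitem{P81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RSS10}
L.~Ralaivola, M.~Szafranski, and G.~Stempfel.
Chromatic PAC-Bayes bounds for non-IID data: applications to ranking and
stationary \(\beta\)-mixing processes.
\emph{J. Mach. Learn. Res.} 11, 2010.

\bibitem{R70}
R.~T.~Rockafellar.
\emph{Convex Analysis}.
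Princeton University Press, 1970.

\bibitem{SHS09}
I.~Steinwart, D.~Hush, and C.~Scovel.
Learning from dependent observations.
\emph{J. Multivariate Anal.} 100, 2009.

\bibitem{Y94}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Ann. Probab.} 22, 1994.

\bibitem{ZT22}
I.~Ziemann and S.~Tu.
Learning with little mixing.
\emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
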